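\documentclass[journal, comsoc]{IEEEtran}
\usepackage{amsmath,amssymb,array,cite}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gu}{\gamma_{\mathrm{(user)}}}
\newcommand{\gv}{\gamma_{\mathrm{(VM)}}}

\begin{document}

\title{Potential and Mixing Time of Service Chain Composition: An Elementary Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bian, Huang, Shao, Gao and Yang modeled service chain composition under user and virtual machine failures as a game. They showed that it has a weighted potential, and they bounded the mixing times of two distributed schemes, MA-SCCA and MH-SCCA. We give short, self-contained proofs of both theorems in their model, where a chain consists of distinct functions and a server hosts at most one instance of each. For the mixing time, we write the variance lost in one step as a sum of squares and keep only the terms along one path. The argument treats both schemes at once and uses no eigenvalues, conductance, coupling or auxiliary chain. It gives the bound exactly as stated whenever that bound is nonnegative, whereas the original proof loses a factor $N^2$ in the rate for $N$ users. The potential theorem follows from expanding one square. As a supplement, keeping all the terms of the sum gives a sharper mixing bound.
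\end{abstract}

\begin{IEEEkeywords}
NFV, service chain composition, weighted potential game, logit dynamics, Metropolis-Hastings, mixing time.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} a network function virtualization (NFV) system, each user routes its traffic through a chain of virtual network functions (VNFs) and must choose one instance of each. Bian \textit{et al.} \cite{bian} studied these choices when users are selfish and both users and instances can fail. Their Theorem~1 says that the resulting game has a weighted potential. Their Theorem~4 bounds the time that two randomized update schemes need to approach the Gibbs distribution of this potential. We regard the latter as the main theorem, since it is the final guarantee of their analysis and needs the most machinery. We prove both.

An example conveys the idea. Let $f$ be the relative error between the current distribution and the Gibbs distribution. One iteration lowers the variance of $f$ by a sum of squares, with one square for each possible transition. Suppose that there are two users, and that $f$ is smallest at $(a,b)$ and largest at $(a',b')$. Consider the path
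\[
(a,b)\to(a',b)\to(a',b').
\]
Its two moves and the self-loops at its first two states contribute four squares. The four quantities being squared add up, with signs, to $\max f-\min f$. They cannot all be small, so a definite fraction of the variance is lost. With $N$ users, $2N$ squares suffice.

\begin{table*}[!t]
\small
\centering
\caption{Ingredients of earlier convergence proofs and of the present one}
\label{tab}
\begin{tabular}{|l|p{3.5cm}|p{2.6cm}|p{7.3cm}|}
\hline
Proof & Chains treated & Auxiliary chain & Main ingredients\\
\hline
\cite{bian} & MA-SCCA, MH-SCCA & Lazy chain & Spectral bound on mixing, Cheeger's inequality, conductance estimate, transfer from the lazy chain\\
\hline
\cite{auletta} & Logit dynamics & Chain at $\beta=0$ & Spectral bound on mixing, nonnegativity of the spectrum, coupling bound on eigenvalues, path comparison\\
\hline
\cite{maddux} & Logit dynamics, variants & $PP^*$ & Log-Sobolev bound on mixing, estimate of the log-Sobolev constant\\
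\hline
\cite{nedic} & Doubly stochastic & $P^{\mathsf T}P$ & Variance identity, cut lemma, sorting and counting of cuts\\
\hline
This paper & MA-SCCA, MH-SCCA & None & Variance identity, Cauchy-Schwarz on one telescoping sum\\
\hline
\end{tabular}
\end{table*}

This paper makes three contributions.

\textbf{Mixing Time:}
We prove \cite[Theorem~4]{bian} with its stated constants, for every initial distribution and every accuracy $\varepsilon$ at which the bound is nonnegative. This includes all $0<\varepsilon\le 1/2$. The only inequality we quote is Cauchy-Schwarz. Table~\ref{tab} compares the argument with earlier ones.

\textbf{Weighted Potential:}
We prove \cite[Theorem~1]{bian} by showing that a user's cost and the potential are affine functions of the same quantity. This removes the fourfold partition of the instances and the cancellation between its parts. The algebra is classical, and here we claim only a shorter arrangement.

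\textbf{A Sharper Bound:}
The same variance identity yields a convergence rate $e^{-\beta D}/(2N)$ for both schemes, where $\beta$ is the inverse temperature and $D$ is the range of the potential. This supplement is not needed for the main theorem.

Section~\ref{sec:related} reviews earlier proofs. Section~\ref{sec:model} defines the game, Section~\ref{sec:scheme} treats the two schemes, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Related Works}\label{sec:related}

\subsection{Potential Based Approaches}
Weighted potential games are due to Monderer and Shapley \cite{monderer}. Fotakis \textit{et al.} \cite{fotakis} found a quadratic weighted potential for weighted congestion games with linear delays, and Harks \textit{et al.} \cite{harks} characterized the cost functions that guarantee a weighted potential. The potential in \cite{bian} is of this quadratic type. Our proof of Theorem~\ref{thm:potential} rests on the same algebra as \cite{fotakis}.

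\subsection{Spectral and Log-Sobolev Based Approaches}
The mixing proof in \cite{bian} passes to the lazy chain, estimates its conductance, and applies Cheeger's inequality and a spectral bound from \cite{diaconis}. It leaves two points open. First, it asserts without proof that the original chain mixes no more slowly than the lazy one, which is false for general reversible chains. Second, its final estimate has the rate $\rho/N^2$, where $\rho$ is the rate in the statement of the theorem; see \eqref{eq:rho}.

MA-SCCA is the logit dynamics of the potential. For such dynamics, Auletta \textit{et al.} \cite[Lemma~3.3]{auletta} bounded the relaxation time by $2KNe^{\beta D}$ when each player has at most $K$ strategies. This rate is much better than $\rho$. Their proof shows that the spectrum is nonnegative, treats $\beta=0$ by coupling, and applies a path comparison theorem. Maddux \textit{et al.} \cite{maddux} analyzed logit dynamics and several variants through log-Sobolev constants. One could also use the canonical paths of \cite{diaconis}. That route needs a path for every pair of states, a congestion estimate, control of the smallest eigenvalue, and the spectral bound on mixing.

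\subsection{Variance Based Approaches}
The ideas closest to ours come from another line of work. Tracking the variance lost in one step goes back to Mihail \cite{mihail} and Fill \cite{fill}. Applying Cauchy-Schwarz along a path between extreme values goes back to Landau and Odlyzko \cite{landau}, who did so for eigenvectors. Nedi\'c \textit{et al.} \cite{nedic} combined the two ideas for time-varying doubly stochastic matrices. They express the loss through $P^{\mathsf T}P$, sort the values, and bound the weight that crosses each cut.

We borrow both ideas. The simplification is to leave the loss as a sum of conditional variances and to pair each move with the self-loop at its starting state. The conditional means then cancel, and neither the product matrix nor the cuts are needed. Our supplementary bound also uses the Efron-Stein inequality \cite{efron}, which we reprove, and the bounded perturbation idea of Holley and Stroock \cite{holley}.

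\section{Problem Formulation}\label{sec:model}
We restate the model of \cite{bian}, largely in its notation.

\subsection{System Model}
\textbf{Deployment:}
There are $M$ servers and $F$ types of VNF. Every type is available, and a server hosts at most one instance of each type. Each instance runs on its own virtual machine (VM), and $\mathcal V$ is the set of VMs.

\textbf{Users:}
User $i\in\{1,\dots,N\}$ has traffic rate $\lambda_i>0$ and requests an ordered set of $F_i$ distinct types. A strategy $\w_i\in\W_i$ selects one VM for each of them. Thus every strategy of user $i$ uses exactly $F_i$ VMs, and\footnote{Both facts are also used in \cite{bian}, the first in its Appendix~A and the second in its Appendices~B and~D.}
\[
1\le|\W_i|\le K\triangleq M^F .
\]
A state is an element $\w=(\w_i,\w_{-i})$ of $\W\triangleq\prod_i\W_i$.

\textbf{Failures:}
Users survive with probability $\gu$ and VMs with probability $\gv>0$, independently.

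\subsection{User Costs}
The latency $c_i^{(\mathrm L)}(\w_i)$ depends only on the strategy of user $i$, and its form will not matter. The congestion of user $i$ is
\[
c_i^{(\mathrm C)}(\w)\triangleq\sum_{v\in\w_i}\Big(\lambda_i+\sum_{k\ne i:\,v\in\w_k}\gu\lambda_k\Big).
\]
If the user or one of its VMs fails, it pays a fixed penalty $\Omega_i$ instead. With a latency weight $\alpha>0$, its expected cost is
\begin{equation}\label{eq:cost}
\begin{split}
c_i(\w)\triangleq{}&\big(1-\gu\gv^{F_i}\big)\Omega_i\\
&+\gu\gv^{F_i}\big[\alpha c_i^{(\mathrm L)}(\w_i)+c_i^{(\mathrm C)}(\w)\big].
\end{split}
\end{equation}

\subsection{Game-Theoretic Formulation}
The users are the players, and player $i$ minimizes $c_i$. Define
\begin{equation}\label{eq:phi}
\begin{split}
\Phi(\w)\triangleq{}&2\alpha\gu\sum_k\lambda_kc_k^{(\mathrm L)}(\w_k)\\
&+\sum_{v\in\mathcal V}\Big(\sum_{k:\,v\in\w_k}\gu\lambda_k\Big)^2 .
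\end{split}
\end{equation}
The following is Theorem~1 of \cite{bian}.

\begin{theorem}\label{thm:potential}
\itshape
In the model above, $\Phi$ is a weighted potential. Whenever $\w$ and $\w'$ differ only in the strategy of player $i$,
\begin{equation}\label{eq:potential}
\Phi(\w)-\Phi(\w')=2\lambda_i\gv^{-F_i}\big(c_i(\w)-c_i(\w')\big).
\end{equation}
\end{theorem}

See Appendix-A for the proof. In particular, every minimizer of $\Phi$ is a Nash equilibrium.

\section{Scheme Design}\label{sec:scheme}

\subsection{Markov Chain Design}
Fix $\beta>0$, and let
\[
\pi^*_\w\triangleq\frac{e^{-\beta\Phi(\w)}}{\sum_{\w'}e^{-\beta\Phi(\w')}},
\qquad D\triangleq\max\Phi-\min\Phi .
\]
The smallest and largest entries of $\pi^*$ satisfy
\begin{equation}\label{eq:pimin}
\pi_{\min}=e^{-\beta D}\pi_{\max}\ge e^{-\beta D}K^{-N}.
\end{equation}

Let $\A_i(\w)$ be the set of states that agree with $\w$ outside coordinate $i$, including $\w$ itself. In both schemes of \cite{bian}, a uniformly random player $i$ moves the state within $\A_i(\w)$. The transition matrix is therefore $P=\frac1N\sum_iP_i$, with $P_i$ as follows.

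\textbf{MA-SCCA (Markov approximation):}
For $\w'\in\A_i(\w)$,
\[
P_i(\w,\w')=\pi^*_{\w'}\big/\pi^*(\A_i(\w)).
\]

\textbf{MH-SCCA (Metropolis-Hastings):}
The player proposes a uniformly random $\w'\in\A_i(\w)$ and accepts it with probability $\min(1,\pi^*_{\w'}/\pi^*_\w)$. After a rejection the state remains $\w$.

Both rules involve only the ratios $\pi^*_{\w'}/\pi^*_\w$ within $\A_i(\w)$. By Theorem~\ref{thm:potential}, player $i$ can compute these from its own costs, which is how \cite{bian} implements the schemes. The next statement collects all that the main proof needs to know about them. Its first part is Theorem~3 of \cite{bian}.

\begin{theorem}\label{thm:chain}
\itshape
For either scheme, each $P_i$, and hence $P$, is reversible with respect to $\pi^*$. Moreover, for every $i$ and every $\w'\in\A_i(\w)$, including $\w'=\w$,
\begin{equation}\label{eq:q}
\pi^*_\w P(\w,\w')\ge q\triangleq\frac{e^{-2\beta D}}{NK^{N+1}} .
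\end{equation}
\end{theorem}

Appendix-B contains the verification.

\subsection{Performance Analysis}
Let $\pi^0$ be any initial distribution and let $\pi^t=\pi^0P^t$. Write $\|\pi^t-\pi^*\|_{TV}=\frac12\sum_\w|\pi^t_\w-\pi^*_\w|$. The mixing time $t_{\mathrm{mix}}(\varepsilon)$ is the least integer $t\ge0$ at which this distance is at most $\varepsilon$. Put
\begin{equation}\label{eq:rho}
\rho\triangleq\frac{e^{-4\beta D}}{2M^{2F(N+1)}} .
\end{equation}
Our main result is a proof of the following, in which \eqref{eq:mix} is Theorem~4 of \cite{bian}.

\begin{theorem}\label{thm:main}
\itshape
In the model of Section~\ref{sec:model}, both MA-SCCA and MH-SCCA satisfy, for every $\pi^0$ and every integer $t\ge0$,
\begin{equation}\label{eq:decay}
\|\pi^t-\pi^*\|_{TV}\le\tfrac12M^{FN/2}e^{\beta D/2}(1-\rho)^t .
\end{equation}
Consequently,
\begin{equation}\label{eq:mix}
t_{\mathrm{mix}}(\varepsilon)\le\left\lceil\frac{\log\frac1{2\varepsilon}+\frac12FN\log M+\frac12\beta D}{-\log(1-\rho)}\right\rceil
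\end{equation}
for every $\varepsilon>0$ for which the right-hand side is nonnegative, and in particular for $0<\varepsilon\le1/2$.
\end{theorem}

We prove this in Appendix-C. The proviso on $\varepsilon$ is tacit in \cite{bian} and loses nothing, because a mixing time cannot be negative.

The proof discards all but at most $2N$ terms of the variance identity. If they are kept, the rate no longer depends on the number of strategies.

\begin{theorem}\label{thm:sharp}
\itshape
In the same setting, both schemes satisfy
\begin{equation}\label{eq:sharp}
\|\pi^t-\pi^*\|_{TV}\le\frac1{2\sqrt{\pi_{\min}}}\exp\Big(-\frac{t\,e^{-\beta D}}{2N}\Big).
\end{equation}
Consequently, for $0<\varepsilon\le1/2$,
\[
t_{\mathrm{mix}}(\varepsilon)\le\Big\lceil Ne^{\beta D}\Big(2\log\frac1{2\varepsilon}+FN\log M+\beta D\Big)\Big\rceil .
\]
\end{theorem}

The proof is in Appendix-D. The time scale $2Ne^{\beta D}$ in \eqref{eq:sharp} is that of \cite[Lemma~3.3]{auletta} without the factor $K$, so the elementary method is no weaker than that spectral argument. Since $D$ can grow with $N$, this is not a claim of polynomial mixing at fixed $\beta$.

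\section{Conclusion}\label{sec:conclusion}
The weighted potential of the service chain composition game comes from expanding one square. The mixing bound of \cite{bian} comes from a variance identity and one telescoping sum. The latter argument works directly with the two schemes, so it avoids both the unproved passage to the lazy chain and the loss of a factor $N^2$.

\section*{Appendices}

\subsection{Proof of Theorem \ref{thm:potential}}
Fix $\w_{-i}$, and let $y_v=\sum_{k\ne i:\,v\in\w_k}\gu\lambda_k$ be the load of the other players on VM $v$. Then $c_i^{(\mathrm C)}(\w)=F_i\lambda_i+\sum_{v\in\w_i}y_v$. Player $i$ adds the load $\gu\lambda_i$ to exactly $F_i$ VMs, so the sum of squares in \eqref{eq:phi} equals
\[
\sum_{v\in\mathcal V}y_v^2+2\gu\lambda_i\sum_{v\in\w_i}y_v+F_i(\gu\lambda_i)^2 .
\]
With $u=\alpha c_i^{(\mathrm L)}(\w_i)+\sum_{v\in\w_i}y_v$, we obtain
\[
\Phi=2\gu\lambda_i\,u+C,\qquad c_i=\gu\gv^{F_i}\,u+C',
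\]
where $C$ and $C'$ do not depend on $\w_i$. This gives \eqref{eq:potential}. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:chain}}
For $\w'\in\A_i(\w)\setminus\{\w\}$, the product $\pi^*_\w P_i(\w,\w')$ equals
\begin{equation}\label{eq:flows}
\frac{\pi^*_\w\pi^*_{\w'}}{\pi^*(\A_i(\w))}
\qquad\text{or}\qquad
\frac{\min(\pi^*_\w,\pi^*_{\w'})}{|\W_i|}
\end{equation}
for MA-SCCA or MH-SCCA, respectively. Both expressions are symmetric in $\w$ and $\w'$, since $\A_i(\w)=\A_i(\w')$. This is reversibility, and summing over $\w$ shows that $\pi^*$ is stationary.

Any ratio of two entries of $\pi^*$ is at least $e^{-\beta D}$. Both rules therefore give $P_i(\w,\w')\ge e^{-\beta D}/K$ for all $\w'\in\A_i(\w)$, including $\w'=\w$. Now \eqref{eq:q} follows from \eqref{eq:pimin} and the entrywise bound $P\ge P_i/N$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:main}}
If $K=1$, there is only one state and the distance is zero. Let $K\ge2$. Then $N^2\le2^{N+2}\le2K^{N+1}$, so $\rho\le q/N$.

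For $f:\W\to\mathbb R$, write $\|f\|^2=\sum_\w\pi^*_\w f(\w)^2$ and $Pf(\w)=\sum_{\w'}P(\w,\w')f(\w')$. Expanding the square on the right and using stationarity gives
\begin{equation}\label{eq:loss}
\|f\|^2-\|Pf\|^2=\sum_{\w,\w'}\pi^*_\w P(\w,\w')\big[f(\w')-Pf(\w)\big]^2 .
\end{equation}

\textbf{One step:}
Let $f$ have mean zero under $\pi^*$. Put $R=\max f-\min f$ and $m=(\max f+\min f)/2$. Then
\[
\|f\|^2\le\|f\|^2+m^2=\|f-m\|^2\le R^2/4 .
\]
Go from a minimizer of $f$ to a maximizer by changing, one at a time, the coordinates in which they differ. This gives distinct states $\w^0,\dots,\w^k$ with $k\le N$, and
\[
R=\sum_{j=0}^{k-1}\Big(\big[f(\w^{j+1})-Pf(\w^j)\big]-\big[f(\w^j)-Pf(\w^j)\big]\Big).
\]
These $2k$ brackets occur squared in \eqref{eq:loss}, at the distinct ordered pairs $(\w^j,\w^{j+1})$ and $(\w^j,\w^j)$. By \eqref{eq:q}, each has weight at least $q$. Cauchy-Schwarz therefore yields
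\[
4\|f\|^2\le R^2\le\frac{2N}{q}\big(\|f\|^2-\|Pf\|^2\big).
\]
Hence
\begin{equation}\label{eq:contract}
\|Pf\|^2\le(1-2q/N)\|f\|^2\le(1-\rho)^2\|f\|^2 .
\end{equation}

\textbf{Iteration:}
The function $f_t(\w)=\pi^t_\w/\pi^*_\w-1$ has mean zero under $\pi^*$. Reversibility says that $P(\w',\w)/\pi^*_\w=P(\w,\w')/\pi^*_{\w'}$, so $f_{t+1}=Pf_t$. Also,
\begin{equation}\label{eq:ends}
\begin{gathered}
\|\pi^t-\pi^*\|_{TV}=\tfrac12\sum_\w\pi^*_\w|f_t(\w)|\le\tfrac12\|f_t\|,\\
\|f_0\|^2=\sum_\w\frac{(\pi^0_\w)^2}{\pi^*_\w}-1\le\frac1{\pi_{\min}}\le M^{FN}e^{\beta D},
\end{gathered}
\end{equation}
by Cauchy-Schwarz and \eqref{eq:pimin}. Applying \eqref{eq:contract} $t$ times gives \eqref{eq:decay}, and solving for $t$ gives \eqref{eq:mix}. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:sharp}}
Keep the notation of Appendix-C, and let $f$ have mean zero under $\pi^*$. Write $|g|_2^2=\sum_\w g(\w)^2$, and let $E_ig(\w)$ be the unweighted average of $g$ over $\A_i(\w)$. The $E_i$ are commuting orthogonal projections for $|\cdot|_2$.

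\textbf{One player:}
For fixed $i$, the sets $\A_i(\w)$ partition $\W$. Let $A$ be one of them. For all $\w,\w'\in A$,
\[
\pi^*_\w P_i(\w,\w')\ge\pi_{\min}\theta_\w ,
\]
where $\theta_\w=\pi^*_\w/\pi^*(A)$ for MA-SCCA and $\theta_\w=1/|A|$ for MH-SCCA. This follows from the expressions \eqref{eq:flows}, which remain lower bounds when $\w'=\w$. In both cases $\sum_{\w\in A}\theta_\w=1$. Since the average minimizes the sum of squared deviations, every $\w\in A$ satisfies
\[
\sum_{\w'\in A}\big[f(\w')-P_if(\w)\big]^2\ge\sum_{\w'\in A}\big[f(\w')-E_if(\w')\big]^2 .
\]
Identity \eqref{eq:loss} also holds for $P_i$, because $P_i$ preserves $\pi^*$. Inserting the last two bounds and summing over $A$ gives
\begin{equation}\label{eq:player}
\|f\|^2-\|P_if\|^2\ge\pi_{\min}\,|f-E_if|_2^2 .
\end{equation}

\textbf{All players:}
Let $\bar f$ be the unweighted average of $f$ over $\W$. Put $h_0=f-\bar f$ and $h_i=E_ih_{i-1}$, so that $h_N=0$. By Pythagoras and commutativity,
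\begin{align*}
|h_{i-1}|_2^2-|h_i|_2^2&=|h_{i-1}-E_ih_{i-1}|_2^2\\
&=|E_{i-1}\cdots E_1(f-E_if)|_2^2\le|f-E_if|_2^2 .
\end{align*}
Summing over $i$ gives the Efron-Stein inequality, which is the last step in
\[
\|f\|^2\le\|f-\bar f\|^2\le\pi_{\max}|h_0|_2^2\le\pi_{\max}\sum_i|f-E_if|_2^2 .
\]
Combine this with \eqref{eq:player} and $\pi_{\min}/\pi_{\max}=e^{-\beta D}$. By convexity,
\[
\|Pf\|^2\le\frac1N\sum_i\|P_if\|^2\le\Big(1-\frac{e^{-\beta D}}N\Big)\|f\|^2 .
\]
Iterating, and using \eqref{eq:ends} and $1-x\le e^{-x}$, proves \eqref{eq:sharp}. The bound on $t_{\mathrm{mix}}(\varepsilon)$ then follows from \eqref{eq:pimin}. \hfill\IEEEQED

\end{document}
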